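\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Tail Statistics for Markov Chains without Mixing Rates:\\
Gaussian Limits and the Range of the Hill Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

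\begin{document}
\maketitle

\begin{abstract}
Under mixing and anti-clustering conditions, the forward and backward estimators of a Markov tail chain and the Hill estimator are jointly asymptotically normal, with a covariance determined by the tail chain. We study what remains when these conditions are removed. We consider nonnegative, stationary, ergodic, regularly varying Markov chains whose tail chain increments are continuous apart from a possible atom at zero, and whose transition laws from comparable high states overlap. For every intermediate threshold sequence, the errors around the pre-asymptotic targets keep their usual rate and all weak limit points are Gaussian. The known covariance remains valid if the forward or the backward increment has no atom at zero. In general, provided the forward and backward kernels converge, the asymptotic variance of the Hill estimator, if it exists, lies between the tail chain formula and the same formula with the atom moved to an explicit point. If the increment law has an absolutely continuous component, every value in this interval occurs. With atoms in both directions, the known variance of mixtures of the forward and backward estimators can then fail too. Without the overlap condition, the Hill estimator can have a stable limit at a slower rate.
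\end{abstract}

\section{Introduction}

When large observations come in groups, a tail estimator rests on fewer independent pieces of information than the number of exceedances suggests. Standard errors are therefore corrected by means of a model for the groups. Such a correction accounts for the extremes that follow a large value within a few steps. It overlooks a large value that is stored by the system and released much later.

The short-range picture is described by the tail process \citep{BS09}. For a Markov chain, this is typically a multiplicative random walk, the tail chain \citep{S92,JS14}. \citet{DSW15} introduced a forward and a backward estimator of the law of its increments, as well as mixtures of the two. They derived the joint limit of these estimators and of the Hill estimator, and they expressed its covariance through the tail chain.

Their proof uses the theory of \citet{DR10}. It requires a rate of $\beta$-mixing and an anti-clustering condition, which rules out late returns to high levels. Conditions of both kinds are retained in \citet{DDSW18}, \citet{DK20} and \citet{DJN21}. For functions of Markov chains, \citet{KSW19} deduce them from a geometric drift condition. They also give a counterexample whose tail chain is constant, and they leave the search for practical conditions without geometric ergodicity to further research. That a tail chain says nothing about the period after it has hit zero is well known. In their work on point processes, \citet{RZ13} exclude extremes in this period by assumption; see also \citet{PSTB17}.

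We ask how much the tail chain says about the estimators when neither a mixing rate nor anti-clustering is assumed. We work with nonnegative ergodic chains and deterministic thresholds. The increment law is continuous on $(0,\infty)$ and not concentrated at zero. Our main assumption is local: transition laws from two comparable high states must overlap. There are three findings.

First, the Gaussian behaviour survives. For every intermediate threshold sequence, the standardized errors are tight and have only Gaussian limit points. The limit is that of \citet{DSW15} as soon as the forward increment $A_1$ or the backward increment $A_{-1}$ has no atom at zero (Theorem~\ref{th:clt}).

Second, and this is the main result, the effect of late returns has a sharp bound. Let $\alpha$ be the index of regular variation and let $\alpha^2\Sigma(A_1)$ be the usual variance of the Hill estimator. If the forward and backward kernels converge, then the true asymptotic variance, if it exists, belongs to
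\[
 \bigl[\alpha^2\Sigma(A_1),\ \alpha^2\Sigma(A^\sharp)\bigr],
 \qquad
 A^\sharp=A_1+\Bigl(\frac{\PP[A_{-1}=0]}{\PP[A_1=0]}\Bigr)^{1/\alpha}\1(A_1=0).
\]
If the law of $A_1$ has an absolutely continuous component, every point of the interval is attained (Theorem~\ref{th:range}). In the asymmetric logistic family, the ratio of the endpoints is unbounded.

Third, when the kernels converge, the forward and backward estimators each keep their known limit, whatever the atoms. Their mixtures need not (Theorem~\ref{th:mix}).

The proofs adapt some classical tools. We show that the chain observed only above a fixed level has a spectral gap, by an argument that combines overlap with isoperimetry as in \citet{L99}. The martingale approximation of \citet{GL78} then applies. The upper endpoint is obtained by rearranging the solution of a Poisson equation, in the spirit of \citet{T76}.

Sections~\ref{sec:tail} and~\ref{sec:est} recall the tail chain and the estimators. The results are stated in Section~\ref{sec:large}. Section~\ref{sec:ex} contains examples, among them the chains that attain the bounds. All proofs of theorems and propositions are in Section~\ref{sec:app}.

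We write $\law(\cdot)$ for a law, $\dto$ for weak convergence, $\1(\cdot)$ for an indicator, and $\E[Z;B]$ for $\E[Z\1(B)]$. The letter $C$ denotes finite constants that may change from line to line.

\section{Markov tail chains}\label{sec:tail}

The following assumption is made throughout.

\begin{description}
\item[(M)] The sequence $(X_t)_{t\in\mathbb Z}$ is a stationary, ergodic Markov chain on $[0,\infty)$. It is regularly varying with index $\alpha>0$ and has a Markov spectral tail chain. The cdf $F$ of the forward increment $A_1$ is continuous on $(0,\infty)$, and $F(0)<1$.
\end{description}

Thus, given $X_0>u$, the finite-dimensional distributions of $(X_t/u)_t$ converge as $u\to\infty$ to those of $(Y_t)_t$, where
\[
 Y_t=Y_0A_1\cdots A_t,\qquad Y_{-t}=Y_0A_{-1}\cdots A_{-t},\qquad t\ge1.
\]
All factors are independent, $\PP[Y_0>y]=y^{-\alpha}$ for $y\ge1$, and $\law(A_{\pm t})=\law(A_{\pm1})$. By the time-change formula of \citet{BS09},
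\begin{equation}\label{eq:dual}
 \E[\varphi(1/A_{-1});A_{-1}>0]=\E[A_1^\alpha\varphi(A_1)]
\end{equation}
for measurable $\varphi\ge0$. We put $\bar F=1-F$ and denote the two atoms at zero by
\[
 p_f=\PP[A_1=0],\qquad p_b=\PP[A_{-1}=0]=1-\E[A_1^\alpha].
\]

For a nonconstant variable $A\ge0$ with $\E[A^\alpha]\le1$ and independent copies $A^{(1)},A^{(2)},\dots$, define
\[
 \Sigma(A)=1+2\sum_{t=1}^\infty\E\bigl[\min\{1,(A^{(1)}\cdots A^{(t)})^\alpha\}\bigr].
\]
The series converges because $\E[A^{\alpha/2}]<1$. Note that $\Sigma(A_1)=\sum_{t\in\mathbb Z}\PP[Y_t>1]$. Finally, let
\[
 A^\sharp=A_1+(p_b/p_f)^{1/\alpha}\,\1(A_1=0),
\]
with $A^\sharp=A_1$ if $p_f=0$. Then $\E[(A^\sharp)^\alpha]\le1$ and $\Sigma(A_1)\le\Sigma(A^\sharp)<\infty$. The two values are equal if and only if $p_fp_b=0$.

\section{The estimators}\label{sec:est}

We observe $X_0,\dots,X_{n+1}$. A threshold sequence $u_n$ is \emph{intermediate} if $u_n\to\infty$ and $nv_n\to\infty$, where $v_n=\PP[X_0>u_n]$. For a function $\psi$ of $(z_{-1},z_0,z_1)$, put
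\[
 \hat\mu_n\psi=\frac1{N_n}\sum_{t=1}^n\psi\Bigl(\frac{(X_{t-1},X_t,X_{t+1})}{u_n}\Bigr)\1(X_t>u_n),
 \qquad N_n=\sum_{t=1}^n\1(X_t>u_n).
\]
Its pre-asymptotic target is $\mu_n\psi=\E[\psi((X_{-1},X_0,X_1)/u_n)\mid X_0>u_n]$. Its asymptotic target is $\mu\psi=\E[\psi(Y_{-1},Y_0,Y_1)]$.

Fix $x_0>0$ and let $\Psi$ consist of the functions
\[
 f_x=\1(z_1>xz_0),\qquad b_x=(z_{-1}/z_0)^\alpha\,\1(z_0>xz_{-1}),\qquad h=\log z_0,
\]
where $x\ge x_0$. The forward and backward estimators of $\bar F(x)$ are $\hat\mu_nf_x$ and $\hat\mu_nb_x$. A mixture estimator is a convex combination of the two. The Hill estimator is $\hat\alpha_n=1/\hat\mu_nh$, and we put $\alpha_n=1/\mu_nh$. All errors are collected in the process
\[
 \GG_n\psi=(nv_n)^{1/2}(\hat\mu_n\psi-\mu_n\psi),\qquad\psi\in\Psi.
\]

Under their mixing condition (B) and their anti-clustering conditions (C) and (C'), \citet{DSW15} obtain as its limit the centered Gaussian process $\GG$ with
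\begin{equation}\label{eq:cov}
 \cov(\GG\psi,\GG\chi)=\E[\psi_0\chi_0]+\sum_{t=1}^\infty\E[\psi_0\chi_t+\chi_0\psi_t].
\end{equation}
Here $\psi_t=\{\psi(Y_{t-1},Y_t,Y_{t+1})-\mu\psi\}\1(Y_t>1)$. For two forward or two backward functions the series vanishes, which gives
\begin{align*}
 \cov(\GG f_x,\GG f_y)&=\bar F(x\vee y)-\bar F(x)\bar F(y),\\
 \cov(\GG b_x,\GG b_y)&=\E[A_1^{-\alpha};A_1>x\vee y]-\bar F(x)\bar F(y).
\end{align*}
A standard exponential variable $Z$ satisfies
\begin{equation}\label{eq:exp}
 \E[(Z-1)(Z+s-1);Z+s>0]=\min(1,e^s),\qquad s\in\mathbb R.
\end{equation}
Hence $\alpha^2\var(\GG h)=\Sigma(A_1)$, and the corresponding variance of $\hat\alpha_n$ is $\alpha^2\Sigma(A_1)$.

\section{Large sample theory}\label{sec:large}

We use two conditions, both for suitable versions of the conditional laws. Neither restricts the time that the chain spends at low levels.

\begin{description}
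\item[(O)] There are $r>1$ and $\lambda\in(0,1)$ such that, for all large $y$, all $y'\in[y,ry]$ and all Borel sets $B$,
\[
 \bigl|\PP[X_1\in B\mid X_0=y]-\PP[X_1\in B\mid X_0=y']\bigr|\le1-\lambda.
\]
\item[(T)] As $y\to\infty$, we have $\law(X_1/y\mid X_0=y)\dto\law(A_1)$ and $\law(X_{-1}/y\mid X_0=y)\dto\law(A_{-1})$.
\end{description}

Since dilation is continuous in $L^1$, the overlap condition (O) holds whenever $\law(X_1/y\mid X_0=y)$ dominates a fixed nonzero absolutely continuous measure, up to a remainder whose mass tends to zero. Condition (T) is the usual way in which tail chains are derived; compare the proof of Proposition~5.1 in \citet{DSW15}.

\subsection{Gaussian limits}

\begin{theorem}\label{th:clt}
Assume (M) and (O), and let $u_n$ be any intermediate sequence.
\begin{enumerate}[(i)]
\item The sequence $\GG_n$ is asymptotically tight in $\ell^\infty(\Psi)$, and all its weak limit points are centered Gaussian. There is a bounded function $\sigma^2(u)$, depending only on the chain, such that $\sigma^2(u_n)\to\sigma^2$ implies
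\[
 (nv_n)^{1/2}(\hat\alpha_n-\alpha_n)\dto N(0,\alpha^2\sigma^2).
\]
\item If (T) holds, then $(\GG_nf_x)_{x\ge x_0}\dto(\GG f_x)_{x\ge x_0}$ and, separately, $(\GG_nb_x)_{x\ge x_0}\dto(\GG b_x)_{x\ge x_0}$.
\item If $p_fp_b=0$, then $\GG_n\dto\GG$ in $\ell^\infty(\Psi)$.
\end{enumerate}
\end{theorem}

\begin{remark}
One may replace $\mu_n$ by $\mu$ under the bias conditions of \citet{DSW15}, which amount to
\begin{equation}\label{eq:bias}
 \sup_{\psi\in\Psi}|\mu_n\psi-\mu\psi|=o\bigl((nv_n)^{-1/2}\bigr).
\end{equation}
For chains satisfying (M), (O) and $p_fp_b=0$, conditions (B) and (C) can thus be deleted from their Theorem~4.1 when $x_0>0$. That theorem is not contained in ours: it does not need (O), and it requires the Markov property of the tail chain only.
\end{remark}

\subsection{The possible variances}

\begin{theorem}\label{th:range}
\begin{enumerate}[(i)]
\item Assume (M), (O) and (T). Then
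\[
 \liminf_{u\to\infty}\sigma^2(u)\le\Sigma(A^\sharp),\qquad
 \Sigma(A_1)\le\limsup_{u\to\infty}\sigma^2(u)\le9\,\Sigma(A^\sharp).
\]
In particular, if $\sigma^2(u)\to\sigma^2$, then
\begin{equation}\label{eq:range}
 \Sigma(A_1)\le\sigma^2\le\Sigma(A^\sharp).
\end{equation}
\item Let $\alpha>0$ and let $F$ be a cdf on $[0,\infty)$ that is continuous on $(0,\infty)$, has a nonzero absolutely continuous component, and satisfies $\int a^\alpha\,\diff F(a)\le1$. For every $\sigma^2$ in \eqref{eq:range}, there is a chain satisfying (M), (O) and (T) with these $\alpha$ and $F$ for which $\sigma^2(u)\to\sigma^2$. Its $\beta$-mixing coefficients decay faster than any power, and the supremum in \eqref{eq:bias} is $O(v_n)$.
\end{enumerate}
\end{theorem}

The bounds do not involve the constants in (O). The factor $9$ matters only if $\sigma^2(u)$ oscillates, and we do not claim that it is optimal.

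The upper endpoint has a simple interpretation. The chain drops from above a high level $y$ to a negligible level at a rate proportional to $p_fy^{-\alpha}$. It jumps from a negligible level to above $y$ at a rate proportional to $p_by^{-\alpha}$. In the worst case, the drops and the jumps are matched in increasing order. A drop from $y$ is then followed, after a delay, by a return at $(p_b/p_f)^{1/\alpha}y$.

For the mixture estimator we do not determine the full range of variances. We do show that the condition in Theorem~\ref{th:clt}(iii) is necessary at every point $x>0$ with $\bar F(x)>0$.

\begin{theorem}\label{th:mix}
Let $\alpha$ and $F$ be as in Theorem~\ref{th:range}(ii), with $p_fp_b>0$. Let $x\ge x_0$ and $\bar F(x)>0$. There is a chain satisfying (M), (O) and (T) with these $\alpha$ and $F$, and with the mixing and bias properties of Theorem~\ref{th:range}(ii), such that the following holds. For every intermediate sequence, $(\GG_nf_x,\GG_nb_x)$ converges to a normal vector with the same variances as $(\GG f_x,\GG b_x)$ but a different covariance.
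\end{theorem}

\begin{remark}
For this chain, \eqref{eq:cov} gives the wrong variance for every mixture estimator at $x$ with weight in $(0,1)$. If $v_n=n^{-\gamma}$ with $1/3<\gamma<1$, then \eqref{eq:bias} holds. So does condition (B) of \citet{DSW15}, with block lengths $n^\delta$ and $n^{2\delta}$ for small $\delta>0$. Only anti-clustering fails.
\end{remark}

\section{Examples}\label{sec:ex}

We first apply the results to two familiar models and then construct the chains that show their sharpness. Passing from $X_t$ to $X_t^\alpha$ preserves (M), (O), (T) and $\sigma^2$, up to relabelling the threshold. It therefore suffices to give the constructions for $\alpha=1$.

\subsection{Recurrence equations and the asymmetric logistic family}

Let $X_t=C_tX_{t-1}+D_t$, with i.i.d.\ nonnegative coefficients satisfying Kesten's conditions as in \citet[Section~5.2]{DSW15}. Suppose that $C_1$ has a conditional density given $D_1$. Then $C_1+D_1/y$ converges to $C_1$ in total variation, so (O) holds. Moreover $p_b=1-\E[C_1^\alpha]=0$. Theorem~\ref{th:clt}(iii) applies to all intermediate sequences, without the restrictions $(\log n)^2=o(nv_n)$ and $v_n=o(1/\log n)$ of that paper.

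The exchangeable asymmetric logistic copula with parameters $a\in(0,1)$ and $\vartheta>1$ has
\[
 F(x)=1-a+a(1+x^{-\alpha\vartheta})^{(1-\vartheta)/\vartheta};
\]
see \citet[Example~8.2]{DSW15}. Here $p_f=p_b=1-a$, so $A^\sharp$ has an atom of mass $1-a$ at one. It follows that
\[
 \Sigma(A_1)\le1+2\sum_{t\ge1}a^t=\frac{1+a}{1-a},\qquad
 \Sigma(A^\sharp)\ge1+2\sum_{t\ge1}(1-a)^t=\frac2a-1.
\]
For $a=0.1$, the tail chain formula gives a variance factor below $1.23$. Another Markov chain with the same tail process has a factor of at least $19$.

\subsection{Chains with delayed returns}\label{sec:delay}

Let $F$ be as in Theorem~\ref{th:range}(ii) with $\alpha=1$. Choose $c>0$ and $0\le\kappa\le\min(p_f,p_b/c)$. Let the law of $A'$ arise from $F$ by moving mass $\kappa$ from $0$ to $c$, so that $\E[A']\le1$. Define transitions as follows.
\begin{itemize}
\item From $y>1$, draw $A'$ and put $z=yA'$. If $z\le1$, go to $0$. If $z>1$, go to $z$ when $A'\ne c$ and to $1/z$ when $A'=c$.
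\item From $1/z\in(0,1)$, go to $z$ with probability $1/(1+\log z)$. Otherwise stay.
\item From $0$, go to $z>1$ according to the subprobability density $\frac12(1-\E[A';A'<z])z^{-2}$. Otherwise stay.
\end{itemize}
The state $1/z$ stores the value $z$ for a time of order $\log z$. This is long enough to hide its return from the tail process.

Let $\langle\cdot\rangle$ denote expectation over $\zeta=\frac12+\mathrm i\omega$, where $\omega$ is Cauchy distributed with scale $\frac12$. With $0^\zeta=0$, we have
\begin{equation}\label{eq:cauchy}
 \langle a^\zeta\rangle=a^{1/2}e^{-|\log a|/2}=\min(1,a),\qquad a\ge0.
\end{equation}

\begin{proposition}\label{pr:delay}
This chain has a stationary version satisfying (M), (O) and (T), with index $1$ and increment cdf $F$. Its $\beta$-mixing coefficients decay faster than any power, and the supremum in \eqref{eq:bias} is $O(v_n)$. Moreover, $\sigma^2(u)\to\Sigma(A')$. For every intermediate sequence, $(\GG_nf_x,\GG_nb_x)$ has a normal limit with covariance
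\begin{equation}\label{eq:cross}
 \E[\min(1,1/A_1);A_1>x]-\bar F(x)^2+
 \biggl\langle\frac{\E[A_1^\zeta-1;A_1>x]\;\E[A_1^{\zeta-1}-1;A_1>x]}{1-\E[A_1^\zeta]-\kappa c^\zeta}\biggr\rangle.
\end{equation}
For $\kappa=0$, this expression equals $\cov(\GG f_x,\GG b_x)$.
\end{proposition}

\subsection{A chain without overlap}

Let $X'$ be the chain of Section~\ref{sec:delay} with $\kappa=0$. Independently, let $(s_t)$ be the stationary process that holds i.i.d.\ symmetric signs for i.i.d.\ integer durations with tail asymptotic to $t^{-8/7}$. The pair $J_t$ consisting of $s_t$ and the remaining duration is an ergodic Markov chain.

Let $T_{\pm1}$ be increasing bijections of $[0,\infty)$ whose inverses satisfy $1/T_{\pm1}^{-1}(z)=z^{-1}\pm z^{-9/8}$ for large $z$. Let $\iota$ be a Borel injection of the state space of $(J_t,X'_t)$ into $(0,1)$, and put
\[
 X_t=\lfloor T_{s_t}(X'_t)\rfloor+\iota(J_t,X'_t).
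\]

\begin{proposition}\label{pr:stable}
This chain satisfies (M) and (T), with index $1$ and increment cdf $F$. For $u_n=\lfloor n^{1/2}\rfloor$, the sequence $n^{3/16}(\hat\alpha_n-\alpha_n)$ converges to a nondegenerate $8/7$-stable law, whereas $(nv_n)^{1/2}$ has order $n^{1/4}$.
\end{proposition}

Thus (O) cannot be removed from Theorem~\ref{th:clt}, even if $p_f=p_b=0$.

\section{Appendix}\label{sec:app}

\subsection{The chain above a fixed level}

For a level $u_0$, let $\pi=\law(X_0\mid X_0>u_0)$ and $\PP_\pi=\PP[\,\cdot\mid X_0>u_0]$. Under $\PP_\pi$, let $\dots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$ be the times at which $X_t>u_0$. The excursions $\mathcal E_j=(X_{\tau_j},\dots,X_{\tau_{j+1}})$ form a stationary sequence. The values $W_j=X_{\tau_j}$ form a Markov chain with invariant law $\pi$, whose transition operator we call $K$. Norms $\|\cdot\|_p$ refer to $\pi$ or $\PP_\pi$.

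\begin{lemma}\label{le:gap}
Assume (M) and (O). For large $u_0$, there is $\varrho\in(0,1)$ such that $\|Kg\|_2\le\varrho\|g\|_2$ whenever $\int g\,\diff\pi=0$.
\end{lemma}

\begin{proof}
By regular variation, there are $u_0$ and $\lambda'>0$ such that (O) holds above $u_0$ and
\begin{equation}\label{eq:iso}
 \PP[z/r<X_0<z]\ge\lambda'\PP[X_0\ge z],\qquad z\ge u_0.
\end{equation}
Fix a Borel set $B\subset(u_0,\infty)$ and let $g=K1_B$. Conditioning on $X_1$ shows that $g(y)$ is the integral of a fixed $[0,1]$-valued function with respect to $\law(X_1\mid X_0=y)$. Hence $|g(y)-g(y')|\le1-\lambda$ for $u_0<y\le y'\le ry$.

Split $(u_0,\infty)$ into $S_0=\{g<\lambda/2\}$, $S_1=\{g>1-\lambda/2\}$ and the remainder $S_2$. We claim that
\begin{equation}\label{eq:S}
 \pi(S_2)\ge\lambda'\min\{\pi(S_0),\pi(S_1)\}.
\end{equation}
We may assume that $S_0$ and $S_1$ are nonempty. Let $z=\inf S_i$ be the larger of their infima. The other set contains no point of $(z/r,zr)$, so its infimum is at most $z/r$. Therefore $(z/r,z)\subset S_2$, while $S_i\subset[z,\infty)$. Now \eqref{eq:iso} gives \eqref{eq:S}.

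Put $I=\int g(1-g)\,\diff\pi$. Since $\pi(B)=\int g\,\diff\pi$, we have
\[
 \pi(B)\le\pi(S_1)+2I/\lambda,\qquad\pi(B^c)\le\pi(S_0)+2I/\lambda,\qquad\pi(S_2)\le4I/\lambda.
\]
With \eqref{eq:S}, this yields a constant $\phi>0$, independent of $B$, such that
\[
 \int1_B\,K^*K1_{B^c}\,\diff\pi=I\ge\phi\,\pi(B)\pi(B^c).
\]
By Cheeger's inequality \citep[Theorem~2.1]{LS88}, a reversible Markov operator with this property has spectrum at most $1-\phi^2/8$ on centered functions. Apply this to $K^*K$.
\end{proof}

From now on, such a level $u_0$ is fixed. We allow each excursion to carry an independent uniform variable. For a square-integrable function $\xi_j=\xi(\mathcal E_j)$, Lemma~\ref{le:gap} gives $|\cov_\pi(\xi_0,\xi_j)|\le\varrho^{j-1}\var_\pi(\xi_0)$ for $j\ge1$. Thus
\[
 \VV(\xi)=\var_\pi(\xi_0)+2\sum_{j\ge1}\cov_\pi(\xi_0,\xi_j)
\]
is a nonnegative quadratic form with $\VV(\xi)\le C\|\xi_0\|_2^2$.

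\begin{lemma}\label{le:mart}
Let $\xi_0$ be centered with $\|\xi_0\|_4<\infty$. Put
\[
 e(y)=\E_\pi[\xi_0\mid W_0=y],\qquad g=\sum_{i\ge0}K^ie,\qquad D_j=\xi_j+g(W_{j+1})-g(W_j).
\]
The $D_j$ are martingale differences, and $\|g\|_p+\|D_0\|_p\le C\|\xi_0\|_p$ for $p=2,4$. Moreover,
\begin{gather}
 \E_\pi[D_0^2]=\VV(\xi)=\E_\pi[\xi_0^2]+2\E_\pi[\xi_0g(W_1)],\label{eq:D}\\
 \var_\pi\Bigl(\sum_{j=0}^{m-1}\E_\pi[D_j^2\mid W_j]\Bigr)\le Cm\|\xi_0\|_4^4,\label{eq:qv}\\
 \E_\pi\Bigl[\max_{l\le m}\Bigl|\sum_{j=0}^{l-1}\xi_j\Bigr|^4\Bigr]\le C\bigl(m^2\|\xi_0\|_2^4+m\|\xi_0\|_4^4\bigr).\label{eq:max}
\end{gather}
The constants depend only on $\varrho$.
\end{lemma}

\begin{proof}
The map $\varphi\mapsto K^i\varphi-\int\varphi\,\diff\pi$ has norm at most $\varrho^i$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^4$ is at most $(2\varrho^i)^{1/2}$. This gives the norm bounds. The identity $g=e+Kg$ gives the martingale property and \eqref{eq:D}. Lemma~\ref{le:gap}, applied to the centered version of $\E_\pi[D_0^2\mid W_0=\cdot\,]$, gives \eqref{eq:qv}.

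By the Burkholder--Rosenthal inequality \citep[Theorem~2.11]{HH80}, the fourth moment of the maximum of the martingale is at most
\[
 C\E_\pi\Bigl[\Bigl(\sum_{j<m}\E_\pi[D_j^2\mid W_j]\Bigr)^2\Bigr]+Cm\|D_0\|_4^4.
\]
Together with \eqref{eq:qv} and $\E_\pi[\max_{j\le m}g(W_j)^4]\le(m+1)\|g\|_4^4$, this proves \eqref{eq:max}.
\end{proof}

\subsection{Proofs of the limit theorem and of the bounds}

Put $\eps_u=\pi(u,\infty)$. Let $\psi$ be a finite linear combination of members of $\Psi$. Let $\bar\psi(t)$ be $\psi((X_{t-1},X_t,X_{t+1})/u)$, centered at its conditional mean given $X_t>u$ and multiplied by $\1(X_t>u)$.

Write $\psi=\psi^++\psi^-$, where $\psi^-$ collects the terms $b_x$. Then
\[
 \xi_j=\bar\psi^+(\tau_j)+\bar\psi^-(\tau_{j+1})
\]
is a centered function of $\mathcal E_j$. By regular variation, $\|\xi_0\|_p^p=O(\eps_u)$ for $p=2,4$. The variable $\xi_j$ differs from $\bar\psi(\tau_j)$ by a bounded telescoping term. Hence
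\begin{equation}\label{eq:V}
 V_u(\psi):=\frac{\VV(\xi)}{\eps_u}=\gamma_u(0)+2\sum_{j\ge1}\gamma_u(j),\qquad
 \gamma_u(j)=\E[\bar\psi(0)\bar\psi(\tau_j)\mid X_0>u].
\end{equation}
Lemma~\ref{le:gap} gives $|\gamma_u(j)|\le C\varrho^j$, uniformly in $u\ge u_0$. We define $\sigma^2(u)=\alpha^2V_u(h)$.

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Take $u=u_n$ and write $k=nv_n$. Let $M_n$ be the number of exceedances of $u_0$ at times $1,\dots,n$, and let $m_n=\lfloor n\PP[X_0>u_0]\rfloor$. Then $m_n\eps_u\sim k$, and $M_n/m_n\to1$ almost surely by ergodicity.

Number the excursions from the first exceedance of $u_0$ after time $0$. Their joint law has a density with respect to $\PP_\pi$ that depends only on $W_0$ and not on $n$. By approximation in total variation, we may treat this density as bounded. The martingale property in Lemma~\ref{le:mart} is then retained, and its moment bounds are retained up to a constant. We have
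\[
 \sum_{t=1}^n\bar\psi(t)=\sum_{j<M_n}\xi_j+O(1).
\]
Applying \eqref{eq:max} to $\1(W_j>u)-\eps_u$ gives $N_n=M_n\eps_u+O_P(k^{1/2})$. Thus $N_n/k\to1$ in probability.

\emph{Finite-dimensional limits.} Suppose that $V_{u_n}(\psi)\to V$, as is always the case along a subsequence. By \eqref{eq:D} and \eqref{eq:qv}, the conditional variances of the martingale $k^{-1/2}\sum_{j<m_n}D_j$ add up to $V+o_P(1)$. The fourth moments of its terms add up to $O(1/k)$. The martingale central limit theorem \citep[Corollary~3.1]{HH80} gives the limit $N(0,V)$.

The terms $g(W_0)$ and $g(W_{m_n})$ are negligible. By \eqref{eq:max}, the largest change in $k^{-1/2}\sum_{j<m}\xi_j$ over $|m-m_n|\le\delta m_n$ has fourth moment at most $C(\delta^2+\delta/k)$. We may therefore replace $m_n$ by $M_n$. Hence $\GG_n\psi\dto N(0,V)$. The statement on $\hat\alpha_n$ follows by the delta method.

\emph{Tightness.} Let $R_t$ stand for either $X_{t+1}/X_t$ or $X_t/X_{t-1}\in[0,\infty]$, and put $q_n(x)=\PP[R_0>x\mid X_0>u]$. The randomized probability integral transform gives variables $U_t$, uniform given $X_t>u$, such that almost surely $R_t>x$ is equivalent to $U_t<q_n(x)$ for all $x$. Consider
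\[
 Z_n(s)=k^{-1/2}\sum_{t=1}^n\{\1(U_t<s)-s\}\1(X_t>u),\qquad0\le s\le1.
\]
Up to a uniform error $O(k^{-1/2})$, this is a sum over the first $M_n\le n$ excursions.

By \eqref{eq:max}, the increment of that sum over an interval of length $2^{-l}\ge1/k$ has $L^4$ norm at most $C2^{-l/2}$, even after maximizing over the number of excursions. The maximum over the $2^l$ dyadic intervals thus has norm at most $C2^{-l/4}$, which is summable in $l$. Chain down to a mesh of order $k^{-3/4}$. Since $Z_n(s)+sk^{-1/2}N_n$ is nondecreasing, the oscillation within a finest interval exceeds the absolute increment over it by at most $O_P(k^{-1/4})$, uniformly. So $Z_n$ is asymptotically equicontinuous and $\sup|Z_n|=O_P(1)$.

For the forward ratio, $q_n\to\bar F$ uniformly on $[x_0,\infty)$, and tightness of $(\GG_nf_x)_x$ follows. For the backward ratio, $q_n$ converges to a continuous function uniformly on compact subsets of $(0,\infty)$. Moreover,
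\[
 R^{-\alpha}\1(R>x)=x^{-\alpha}\1(R>x)-\int_x^\infty\alpha y^{-\alpha-1}\1(R>y)\,\diff y.
\]
This shows that $(\GG_nb_x)_x$ is tight on compact intervals and that $|\GG_nb_x|\le2x^{-\alpha}(k/N_n)\sup|Z_n|$. Part (i) is proved.

\emph{Part (ii).} If $\psi$ is a combination of the $f_x$, then (T) gives $\|\E_\pi[\xi_0\mid W_0]\|_2^2=o(\eps_u)$, and so $\|g\|_2^2=o(\eps_u)$. If $\psi$ is a combination of the $b_x$, then (T) gives $\|\E_\pi[\xi_0\mid W_1]\|_2^2=o(\eps_u)$. In both cases the last term in \eqref{eq:D} is $o(\eps_u)$. Hence $V_u(\psi)\to\var\psi(Y_{-1},Y_0,Y_1)$, as required.

\emph{Part (iii).} Fix $j\ge1$. Given $X_0>u$, the variables $\bar\psi(\tau_i)$ and $\bar\psi(i)$ have bounded fourth moments, by stationarity. If $p_f=0$, then $Y_1,\dots,Y_j>0$, so that $\PP[\tau_j=j\mid X_0>u]\to1$. H\"older's inequality gives
\begin{equation}\label{eq:gam}
 \gamma_u(j)=\E[\bar\psi(0)\bar\psi(j)\mid X_0>u]+o(1).
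\end{equation}
If $p_b=0$, stationarity of the excursions gives $\gamma_u(j)=\E[\bar\psi(\tau_{-j})\bar\psi(0)\mid X_0>u]$. Now $\PP[\tau_{-j}=-j\mid X_0>u]\to1$, and stationarity of $X$ leads to \eqref{eq:gam} again.

The right-hand side of \eqref{eq:gam} tends to $\E[\psi_0\psi_j]$, by continuity of $F$ and uniform integrability. Dominated convergence in \eqref{eq:V} yields \eqref{eq:cov}.
\end{proof}

The bounds in Theorem~\ref{th:range} are first proved for exceedance counts, for which they hold at all high levels. Put $s^2(u)=\VV(\1(W_0>u))/\eps_u$. In the rest of the paper, $\alpha=1$.

\begin{proposition}\label{pr:count}
Under (M), (O) and (T),
\[
 \Sigma(A_1)\le\liminf_{u\to\infty}s^2(u)\le\limsup_{u\to\infty}s^2(u)\le\Sigma(A^\sharp).
\]
\end{proposition}

\begin{proof}
We have
\[
 s^2(u)=1-\eps_u+2\sum_{j\ge1}\bigl(\PP[W_j>u\mid W_0>u]-\eps_u\bigr),
\]
and the $j$th term is at most $\varrho^j$ in absolute value. Every exceedance of $u$ among $X_1,\dots,X_L$ occurs among $W_1,\dots,W_L$. Therefore
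\[
 \liminf_{u\to\infty} s^2(u)\ge1+2\sum_{t=1}^L\PP[Y_t>1]-2\sum_{j>L}\varrho^j.
\]
Letting $L\to\infty$ gives the lower bound. The upper bound takes three steps.

\emph{Step 1: the limiting distribution of the potential.} Let $f=1_{(u,\infty)}$ and $g=\sum_{i\ge0}K^i(f-\eps_u)$. Write $\E^u=\eps_u^{-1}\E_\pi$. Then
\begin{equation}\label{eq:poisson}
 g\le f+Kg,\qquad\E^u[g(W_0)^2]\le C,\qquad s^2(u)=2\E^u[g(W_0);W_0>u]-1+\eps_u.
\end{equation}
Take a sequence of levels along which $s^2(u)$ tends to its upper limit. Along a subsequence, the measures $\E^u[\1\{(W_0/u,g(W_0))\in\cdot\}]$ converge weakly on $(\delta,\infty)\times\mathbb R$ for every $\delta>0$. The limit $\nu(\diff x,\diff y)$ is a measure on $(0,\infty)\times\mathbb R$ with first margin $x^{-2}\diff x$ and $\int y^2\,\diff\nu\le C$. By the second moment bound, the convergence extends to integrands of linear growth in $y$.

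For $s,m>0$ define
\[
 \Lambda(s)=\int(y-s)_+\,\diff\nu,\qquad\Phi(m)=\inf_{s>0}\{sm+\Lambda(s)\}.
\]
Since $(y-s)_+\le y^2/(4s)$, we have $\Lambda(s)\le C/s$ and $\Phi(m)\le Cm^{1/2}$. Filling up the mass $m$ with the largest positive values of $y$ shows that
\begin{equation}\label{eq:bath}
 \Phi(m)=\sup\Bigl\{\int wy\,\diff\nu:\ 0\le w\le1,\ \int w\,\diff\nu\le m\Bigr\}.
\end{equation}
The supremum is unchanged if $w=w(x,y)$ is required to be continuous with compact support. By \eqref{eq:poisson} and \eqref{eq:bath},
\begin{equation}\label{eq:Phi1}
 \limsup_{u\to\infty}s^2(u)\le2\Phi(1)-1.
\end{equation}

\emph{Step 2: an inequality for $\Phi$.} We show that, with $0\cdot\Phi(m/0)=0$,
\begin{equation}\label{eq:key}
 \Phi(m)\le\min(m,1)+\E\bigl[A^\sharp\,\Phi(m/A^\sharp)\bigr].
\end{equation}
Fix a continuous, compactly supported $w$ as in \eqref{eq:bath}, and put $w_0=w(W_0/u,g(W_0))$. Fix also $\eta\in(0,1)$, the interval $I=[\eta,1/\eta]$, a step function $s:I\to(0,\infty)$ and a number $s_0>0$. Let $s_*>0$ be the minimum of $s_0$ and the values of $s$.

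Call $\mathcal E_0$ \emph{direct} if $\tau_1=1$ and $W_1/W_0\in I$. Put $S=s(W_1/W_0)$ if $\mathcal E_0$ is direct, and $S=s_0$ otherwise. Let $\delta\in(0,1)$ be so small that $w$ vanishes for $x\le\delta$. From \eqref{eq:poisson} and $g(W_1)\le S+(g(W_1)-S)_+$, we get
\begin{equation}\label{eq:three}
 \E^u[w_0g(W_0)]\le\E^u[w_0;W_0>u]+\E^u[w_0S]+\E^u[(g(W_1)-S)_+;W_0>\delta u].
\end{equation}
The left-hand side tends to $\int wy\,\diff\nu$. The first term on the right has a limit of at most $\min(m,1)$.

When $W_0$ is large, $\mathcal E_0$ is direct exactly if $X_1/X_0\in I$. By the forward part of (T), the second term has a limit of at most
\begin{equation}\label{eq:second}
 m\E[s(A_1);A_1\in I]+ms_0\PP[A_1\notin I].
\end{equation}

In the third term, we replace the event $\{W_0>\delta u\}$ by $\{W_1>\delta u\}$. Put $H=(g-s_0)_+$. On $(u_0,u]$ we have $g\le Kg$, and hence $H\le KH$ by Jensen's inequality. Thus $\E^u[H(W_1);W_0\le\delta u]\ge\E^u[H(W_0);W_0\le\delta u]$. By stationarity, this is equivalent to
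\[
 \E^u[H(W_1);W_0>\delta u]\le\E^u[H(W_1);W_1>\delta u].
\]
The difference $(g(W_1)-S)_+-H(W_1)$ vanishes unless $\mathcal E_0$ is direct, and its absolute value is at most $(g(W_1)-s_*)_+$. For a direct excursion, the two events differ only if $W_1/u\in[\eta\delta,\delta/\eta]$. So the third term in \eqref{eq:three} is at most
\begin{equation}\label{eq:swap}
 \E^u[(g(W_1)-S)_+;W_1>\delta u]+\E^u\bigl[(g(W_1)-s_*)_+;\,W_1/u\in[\eta\delta,\delta/\eta]\bigr].
\end{equation}
The limit of the last expectation tends to zero as $\delta\to0$, because $\Lambda(s_*)<\infty$.

When $W_1$ is large, $\mathcal E_0$ is direct exactly if $X_{\tau_1}/X_{\tau_1-1}\in I$. Under $\PP_\pi$, the pair $(X_{\tau_1-1},X_{\tau_1})$ has the law of $(X_{-1},X_0)$. Condition on $W_1$ and use the backward part of (T) together with \eqref{eq:dual}. The first expectation in \eqref{eq:swap} then has a limit of at most
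\begin{equation}\label{eq:third}
 \E[A_1\Lambda(s(A_1));A_1\in I]+(1-\E[A_1;A_1\in I])\Lambda(s_0).
\end{equation}

Let $\delta\to0$ and take the supremum over $w$. We find that $\Phi(m)-\min(m,1)$ is at most the sum of \eqref{eq:second} and \eqref{eq:third}. For $a>0$, we have $\inf_{s>0}\{ms+a\Lambda(s)\}=a\Phi(m/a)$. The minimizer over a finite set of values of $s$ can be chosen as a step function of $a$. Let these finite sets increase to a dense set, and then let $\eta\to0$. This gives
\[
 \Phi(m)\le\min(m,1)+\E[A_1\Phi(m/A_1)]+ms_0p_f+p_b\Lambda(s_0).
\]
The infimum of the last two terms over $s_0$ is $p_b\Phi(mp_f/p_b)$ if $p_fp_b>0$, and zero otherwise. In either case it equals $\E[A^\sharp\Phi(m/A^\sharp);A_1=0]$. This proves \eqref{eq:key}.

\emph{Step 3: iteration.} Put $\varphi(a)=a\Phi(1/a)$ and $\varphi(0)=0$. Then $\varphi(a)\le Ca^{1/2}$, and \eqref{eq:key} reads $\varphi(a)\le\min(1,a)+\E[\varphi(aA^\sharp)]$. Let $\Pi_t$ be a product of $t$ independent copies of $A^\sharp$. Iterating gives
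\[
 \Phi(1)\le\sum_{t=0}^{L-1}\E[\min(1,\Pi_t)]+C\bigl(\E[(A^\sharp)^{1/2}]\bigr)^L.
\]
The remainder vanishes as $L\to\infty$. Now \eqref{eq:Phi1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}(i)]
Put $I_t=\1(W_0>e^t)$ and $L_t=(\log W_0-t)_+$, and write $\eps(t)=\eps_{e^t}$. The conditional mean of $L_t$ given $I_t=1$ tends to one. Hence
\[
 \sigma^2(e^t)=\frac{\VV(L_t-I_t)}{\eps(t)}+o(1),\qquad s^2(e^t)=\frac{\VV(I_t)}{\eps(t)}.
\]
We have $L_t=\int_t^\infty I_y\,\diff y$ in $L^2$, and $\VV^{1/2}$ is a continuous seminorm. Proposition~\ref{pr:count} and Karamata's theorem give
\begin{equation}\label{eq:L}
 \VV(L_t)^{1/2}\le\int_t^\infty\VV(I_y)^{1/2}\,\diff y\le(2+o(1))\{\Sigma(A^\sharp)\eps(t)\}^{1/2}.
\end{equation}
The triangle inequality yields $\limsup\sigma^2(u)\le9\Sigma(A^\sharp)$.

The function $Q(t)=\VV(L_t)$ is locally Lipschitz. Almost everywhere, $Q'(t)=-2\VV(L_t,I_t)$, where $\VV(\cdot,\cdot)$ is the associated bilinear form. Therefore $\VV(L_t-I_t)-\VV(I_t)=Q(t)+Q'(t)$, and for $T>0$,
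\[
 \int_t^{t+T}e^{y-t}\{\VV(L_y-I_y)-\VV(I_y)\}\,\diff y=e^TQ(t+T)-Q(t).
\]
Divide by $\eps(t)$. As $t\to\infty$, we have $e^{y-t}\eps(y)/\eps(t)\to1$ uniformly in $y\in[t,t+T]$. By \eqref{eq:L},
\[
 \limsup_{t\to\infty}\Bigl|\frac1T\int_t^{t+T}\{\sigma^2(e^y)-s^2(e^y)\}\,\diff y\Bigr|\le\frac{4\Sigma(A^\sharp)}T.
\]
Since $T$ is arbitrary, $\liminf\sigma^2(u)\le\limsup s^2(u)$ and $\limsup\sigma^2(u)\ge\liminf s^2(u)$. Apply Proposition~\ref{pr:count}.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Proposition~\ref{pr:delay}]
\emph{Stationarity and mixing.} Consider the finite measure with mass $2$ at zero and density $z^{-2}$ on $(1,\infty)$, whose part on $(0,1)$ is the image under $z\mapsto1/z$ of
\[
 \kappa c(1+\log z)z^{-2}\1(z>c\vee1)\,\diff z.
\]
The flows into and out of the states $1/z$ both have density $\kappa cz^{-2}\1(z>c\vee1)$. The flow into $z>1$ has density
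\[
 z^{-2}\bigl\{\E[A_1;A_1<z]+\kappa c\1(c<z)+1-\E[A';A'<z]\bigr\}=z^{-2}.
\]
Balance at zero follows from conservation of mass. So the measure is invariant, and we normalize it.

Start at zero and let $Z_1,Z_2,\dots$ be the values above one before the first return, continued by zeros. Then $\E[Z_j^{1/2}]\le C\rho^j$, where $\rho=\E[(A')^{1/2}]<1$. Given $Z_j>1$, the delay preceding it has $p$th moment at most $C_p(1+\log Z_j)^p\le C'_pZ_j^{1/2}$. By Minkowski's inequality, the return time has moments of all orders.

Zero is reached from every state and is aperiodic, so the chain is ergodic. The coupling time of two aperiodic renewal processes has all moments when their delays and spacings do \citep[Chapter~II]{L92}. Hence the $\beta$-mixing coefficients decay faster than any power.

\emph{Kernels and bias.} For fixed $\delta>0$ and large $y$, the restriction of $\law(X_1/y\mid X_0=y)$ to $[\delta,\infty)$ is exactly that of $\law(A_1)$. This gives (O) and the forward part of (T). Given $X_0=z>1$, the previous state is $z/a$ with probability $a\,\diff F(a)$ for $0<a<z$, and it lies in $[0,1)$ otherwise. This gives the backward part of (T).

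For large $n$, the functions $f_x$ and $h$ have no bias. Also, $|\mu_nb_x-\bar F(x)|\le1/u_n=O(v_n)$. Indeed, the missing term $\PP[A_1\ge z]$ and the contribution of the states in $[0,1)$ are each at most $1/z$, and they have opposite signs.

Given $X_0>u$, the chain follows a walk with increments $A'\1(A'\ne c)$, which have cdf $F$, until such an increment vanishes. With probability tending to one, it is then at zero or at a state $1/z$ with $z\to\infty$. In both cases it remains $o_P(u)$ for any fixed number of steps. The forward tail process is therefore the required one. The backward tail process is then the dual walk \citep{BS09,JS14}, so (M) holds.

\emph{Variances.} The chain $(W_j)$ does not see the delays. Given $W_0>u$, the vector $(W_0,\dots,W_j)/u$ converges to $Y_0(1,\Pi_1,\dots,\Pi_j)$, where $\Pi_j=A'_1\cdots A'_j$ is a product of independent copies of $A'$. Dominated convergence in \eqref{eq:V}, together with \eqref{eq:exp}, gives $\sigma^2(u)\to\Sigma(A')$.

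Put $\theta=\bar F(x)$. In the polarized form of \eqref{eq:V}, the terms $\E[\bar b_x(0)\bar f_x(\tau_j)\mid X_0>u]$ with $j\ge0$ vanish for large $u$, because $\bar f_x(t)$ is centered given the path up to time $t$. A delayed step contributes zero to both $f_x$ and $b_x$ in the limit. So the limiting covariance is
\[
 \sum_{j\ge1}\E\bigl[f^\circ(A'_1)\,b^\circ(A'_j)\min(1,\Pi_j)\bigr],
\]
where $f^\circ(a)=\1(a>x,a\ne c)-\theta$ and $b^\circ(a)=a^{-1}\1(a>x,a\ne c)-\theta$. For $\kappa=0$, this is \eqref{eq:cov}.

Let $m_1=\E[A_1^\zeta;A_1>x]$, $m_2=\E[A_1^{\zeta-1};A_1>x]$ and $\phi=\E[A_1^\zeta]+\kappa c^\zeta$, so that $|\phi|\le\rho<1$. By \eqref{eq:cauchy}, the series equals
\[
 \Bigl\langle m_2-\theta m_1-\theta m_2+\theta^2\phi+\frac{(m_1-\theta\phi)(m_2-\theta\phi)}{1-\phi}\Bigr\rangle
 =\Bigl\langle m_2-\theta^2+\frac{(m_1-\theta)(m_2-\theta)}{1-\phi}\Bigr\rangle.
\]
This is \eqref{eq:cross}. The two variances converge by the proof of Theorem~\ref{th:clt}(ii), and joint normality follows from the proof of part (i).
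\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}(ii)]
If $p_fp_b=0$, take $\kappa=0$ in Proposition~\ref{pr:delay}. Otherwise take $c=p_b/p_f$ and let $\kappa$ run through $[0,p_f]$. The $t$th term of the series defining $\Sigma(A')$ is a polynomial in $\kappa$, bounded by $(\E[(A^\sharp)^{1/2}])^t$. Hence $\Sigma(A')$ moves continuously from $\Sigma(A_1)$ to $\Sigma(A^\sharp)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
Since $p_fp_b>0$, every $c>0$ is admissible for small $\kappa>0$. In the notation above, the derivative of \eqref{eq:cross} at $\kappa=0$ is
\[
 c^{1/2}\Bigl\langle e^{\mathrm i\omega\log c}\,\frac{(m_1-\theta)(m_2-\theta)}{(1-\E[A_1^\zeta])^2}\Bigr\rangle.
\]
The functions $m_1-\theta$ and $m_2-\theta$ are analytic on $0<\operatorname{Re}\zeta<1$. They have positive second derivatives for real $\zeta$, so their zeros are isolated. Up to the factor $c^{1/2}$, the derivative is thus the Fourier transform, at $\log c$, of an integrable function that is nonzero almost everywhere. It cannot vanish for all $c$.

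Choose $c$ for which it does not vanish, and then a small $\kappa>0$. The covariance differs from its value at $\kappa=0$. The variances are unchanged by Theorem~\ref{th:clt}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stable}]
The chain $(J_t,X'_t)$ is ergodic because $J$ is ergodic and $X'$ is mixing. As $X_t$ is an injective function of it, $X$ is an ergodic Markov chain. Since $X_t/X'_t\to1$ as $X'_t\to\infty$, uniformly in $J_t$, conditions (M) and (T) carry over from $X'$.

Write $u=u_n$ and $X''_t=T_{s_t}(X'_t)$. For large $z$, we have $\PP[X''_t>z\mid J]=(z^{-1}+s_tz^{-9/8})/3$. Almost surely, $X_t>u$ is equivalent to $X''_t>u$, and on this event $|\log X_t-\log X''_t|\le1/u$. Thus $v_n=1/(3u)$ and $\alpha_n=1+O(1/u)$. For $G_t=\{\log(X''_t/u)-1\}\1(X''_t>u)$, integration gives
\[
 \E[G_t\mid J]=-s_tu^{-9/8}/27.
\]

The chain $X'$ satisfies a geometric drift condition with $V(y)=1+y^{1/2}$, and its bounded sets are small. By \citet[Theorem~16.0.1]{MT09}, there is $\rho_1<1$ such that
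\[
 \bigl|\E[\varphi(X'_t)\mid X'_0=y]-\E[\varphi(X'_0)]\bigr|\le C\rho_1^tV(y)\sup(|\varphi|/V)
\]
for all measurable $\varphi$. We have $|G_t|\le Cu^{-1/2}V(X'_t)$ and $\E[|G_t|V(X'_t)\mid J]\le Cu^{-1/2}$. Hence $|\cov(G_i,G_j\mid J)|\le Cu^{-1}\rho_1^{|i-j|}$, and
\[
 \sum_{t=1}^nG_t=-\frac{u^{-9/8}}{27}\sum_{t=1}^ns_t+O_P(n^{1/4}).
\]
The renewal reward sum $n^{-7/8}\sum_{t\le n}s_t$ converges to a nondegenerate symmetric $8/7$-stable law \citep{TL86}. So the first term has order $n^{5/16}$ and dominates. The same argument gives $N_n=nv_n+O_P(n^{5/16})$, where $nv_n\sim n^{1/2}/3$. Since $1/\hat\alpha_n-1=N_n^{-1}\sum_{t\le n}G_t+O(1/u)$, the result follows.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem[Basrak and Segers(2009)]{BS09} Basrak, B. and J. Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\bibitem[Davis et~al.(2018)]{DDSW18} Davis, R.~A., H. Drees, J. Segers, and M. Warcho\l{} (2018). Inference on the tail process with application to financial time series modeling. \emph{J. Econometrics} 205, 508--525.
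\bibitem[Drees et~al.(2021)]{DJN21} Drees, H., A. Jan{\ss}en, and S. Neblung (2021). Cluster based inference for extremes of time series. \emph{Stochastic Process. Appl.} 142, 1--33.
\bibitem[Drees and Kne\v{z}evi\'c(2020)]{DK20} Drees, H. and M. Kne\v{z}evi\'c (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds. \emph{Extremes} 23, 465--491.
\bibitem[Drees and Rootz\'en(2010)]{DR10} Drees, H. and H. Rootz\'en (2010). Limit theorems for empirical processes of cluster functionals. \emph{Ann. Statist.} 38, 2145--2186.
\bibitem[Drees et~al.(2015)]{DSW15} Drees, H., J. Segers, and M. Warcho\l{} (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402. Numbering follows the revised version of arXiv:1405.7721.
\bibitem[Gordin and Lif\v{s}ic(1978)]{GL78} Gordin, M.~I. and B.~A. Lif\v{s}ic (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.
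\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Janssen and Segers(2014)]{JS14} Janssen, A. and J. Segers (2014). Markov tail chains. \emph{J. Appl. Probab.} 51, 1133--1153.
\bibitem[Kulik et~al.(2019)]{KSW19} Kulik, R., P. Soulier, and O. Wintenberger (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. \emph{Stochastic Process. Appl.} 129, 4209--4238.
\bibitem[Lawler and Sokal(1988)]{LS88} Lawler, G.~F. and A.~D. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.
\bibitem[Lindvall(1992)]{L92} Lindvall, T. (1992). \emph{Lectures on the Coupling Method}. Wiley.
\bibitem[Lov\'asz(1999)]{L99} Lov\'asz, L. (1999). Hit-and-run mixes fast. \emph{Math. Program.} 86, 443--461.
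\bibitem[Meyn and Tweedie(2009)]{MT09} Meyn, S. and R.~L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability} (2nd ed.). Cambridge University Press.
\bibitem[Papastathopoulos et~al.(2017)]{PSTB17} Papastathopoulos, I., K. Strokorb, J.~A. Tawn, and A. Butler (2017). Extreme events of Markov chains. \emph{Adv. Appl. Probab.} 49, 134--161.
\bibitem[Resnick and Zeber(2013)]{RZ13} Resnick, S.~I. and D. Zeber (2013). Clustering of Markov chain exceedances. \emph{Bernoulli} 19, 1419--1448.
\bibitem[Smith(1992)]{S92} Smith, R.~L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.
\bibitem[Talenti(1976)]{T76} Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} 3, 697--718.
\bibitem[Taqqu and Levy(1986)]{TL86} Taqqu, M.~S. and J.~B. Levy (1986). Using renewal processes to generate long-range dependence and high variability. In \emph{Dependence in Probability and Statistics}, 73--89. Birkh\"auser.
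\end{thebibliography}

\end{document}
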